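# Imitators as Game Learners: Provable In-context Game-playing from Logs of Equilibrium Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for in-context game-playing (ICGP) rely on pre-training data produced by an algorithm that already learns equilibria. This work shows that no such teacher is needed. The data are logs of players who never learn: each repeats a fixed logit equilibrium strategy, and only her own actions and win/loss outcomes are recorded. We prove that, for every sufficiently rich distribution of games, optimal next-action prediction on these logs performs one step of entropy-regularized replicator dynamics. A linear read-out trained on polynomially many logs acquires the same update. When prompted with a sliding window of its own play, either predictor has small regret against every opponent. In decentralized self-play, its last iterate reaches an approximate Nash equilibrium of every zero-sum Markov game, in polynomially many episodes for each fixed horizon. With the full history in place of the window, the same predictors need exponentially many rounds even in a game with a dominant action.

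## 1 Introduction

Pre-trained sequence models can adapt to a new task from their prompt alone (Brown et al., 2020). In decision-making this ability is called *in-context reinforcement learning* (ICRL). It has been obtained by imitating learning algorithms (Laskin et al., 2023) and by predicting optimal actions from separately collected contexts (Lee et al., 2023), with guarantees due to Lin et al. (2024).

Shi et al. (2024) brought this theory to games. They proved that transformers pre-trained on runs of V-learning or VI-ULCB approximate Nash equilibria (NE) of zero-sum Markov games in context. Their models inherit the ability to learn from a teacher that already has it. Moreover, the guarantee holds on average over the pre-training games, and only in self-play. They left open whether one can instead pre-train on data collected by equilibrium policies.

This question matters because recorded play usually shows competent players rather than learning runs. There are also reasons to expect a negative answer. Such data contain no improvement to imitate, and Laskin et al. (2023) report that expert-only data do not produce ICRL. Furthermore, a model trained on experts reads its own past actions as expert advice, and can lock into its early mistakes. Ortega et al. (2021) call this *self-delusion*. In a game, the hidden opponent also keeps changing, which never happens in the logs. Appendix B.1 reviews the related literature.

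This work gives a positive answer for logit equilibrium, the standard model of noisy equilibrium play. To our knowledge, *it is the first proof that next-action prediction on logs of non-learning players produces an equilibrium-learning algorithm under bandit feedback.* The contributions are as follows.

- **The emergent algorithm is identified.** The minimizer of the next-action log-loss performs a regularized replicator step. Its step size is explicit and is the same for all sufficiently rich distributions of pre-training games (Theorem 3.3).

- **A finite-sample guarantee is provided.** Least-squares training of a read-out on frozen features finds the same update from polynomially many logs (Theorem 3.5). Although the inference contexts are far from the training distribution, no distribution ratio appears.

- **The ICGP capability is established for every inference game.** With a sliding window, both predictors have small regret on all long intervals against any adaptive opponent (Theorem 4.1). In decentralized self-play, the policies actually played become and remain an approximate NE (Theorem 4.2).

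- **Forgetting is shown to be essential.** Prompting the same predictors with the whole history slows learning from polynomial to exponential time (Theorem 4.3).

## 2 A Theoretical Framework for Learning from Equilibrium Play

### 2.1 The Basic Setup of Environments

We consider two-player zero-sum Markov games with $H$ steps, $S$ states, a fixed initial state $s^1$ and transitions $P_h$. Both players have $A\ge2$ actions; unequal action sets can be padded with duplicates. The max-player's rewards lie in $[0,1/H]$, so returns lie in $[0,1]$. For a policy pair with value $V^{\mu,\nu}$, the NE gap is
$$
\mathrm{Gap}(\mu,\nu)=\max_{\mu'}V^{\mu',\nu}-\min_{\nu'}V^{\mu,\nu'} .
$$
Learning is decentralized: a player sees states, rewards and her own actions only.

### 2.2 Logit Equilibrium and the Pre-training Logs

Fix a temperature $\gamma\in(0,1)$ and write $\mathrm{sm}(q)=\mathrm{softmax}(q/\gamma)$. Let $M\in[0,1]^{A\times A}$ list the max-player's probabilities of winning. A *logit equilibrium* (McKelvey and Palfrey, 1995) is a pair satisfying
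$$
x=\mathrm{sm}(My),\qquad y=\mathrm{sm}(\mathbf 1-M^\top x).
$$
It always exists, and each strategy is within $\gamma\log A$ of a best response.

A player who repeats this equilibrium faces a fixed vector $q$ of winning probabilities. For the max-player, $q=My$. Let $\Lambda$ be the law of $q$ when the game is drawn at random.

**Definition 2.1 (Log).** A log is generated by drawing $q\sim\Lambda$ and then $W+1$ independent tokens $(a_j,o_j)$, with $a_j\sim\mathrm{sm}(q)$ and $o_j\sim\mathrm{Bernoulli}(q_{a_j})$. The first $W$ tokens form the *context*, and $a_{W+1}$ is the prediction target.

A *predictor* $p$ maps contexts to distributions over actions. It never sees the game, the vector $q$ or the opponent's actions.

### 2.3 The Inference Procedure

The procedure has an exploration floor $\varphi\in(0,1)$ and an outcome scale $\kappa\in(0,1)$. Throughout, $L=\log(2/\varphi)$ and
$$
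A\varphi\le\gamma^2,\qquad \gamma L\le\kappa,\qquad \kappa^2L\le c, \tag{1}
$$
where $c$ is a sufficiently small absolute constant.

**Definition 2.2 (Windowed Agent).** In rounds $n\le W$, the strategy $x_n$ is uniform. In later rounds,
$$
x_n=(1-A\gamma\varphi)\,p\big((a_j,o_j)_{j=n-W}^{n-1}\big)+\gamma\varphi\,\mathbf 1 .
$$
The agent plays $a_n\sim x_n$, receives a payoff $R\in[0,1]$, and records the outcome $o_n\sim\mathrm{Bernoulli}(\tfrac12+\kappa(2R-1))$.

This procedure never compares the outcomes of different actions, so any preference for good actions must come from $p$.

In a Markov game, each player keeps one window for each pair $(h,s)$, whose rounds are the visits to that pair. The max-player's payoff is the return from step $h$ onward, and the min-player's is one minus that return. Windows are updated at the end of each episode. Episode $g$ is therefore played with a pair of Markov policies $(\mu^g,\nu^g)$.

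**Other Notations.** Logarithms, squares and absolute values of vectors are entrywise, and $e_a$ is a standard basis vector. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants that do not depend on $c$. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

## 3 Supervised Pre-training Results

### 3.1 Basic Setups

For a context, let $\rho_a$ be the frequency of action $a$, let $r_a$ be its empirical win rate, and let $v=\langle\rho,r\rangle$. The *regularized advantage* is
$$
w_a=w_a(\rho,r)=r_a-\gamma\log\rho_a-\langle\rho,\,r-\gamma\log\rho\rangle .
$$
The vector $\Psi=(\rho_aw_a)_a$ is the entropy-regularized replicator field. Terms belonging to unplayed actions are read as zero.

A context is *regular* if $\rho_a\ge\varphi/2$ and $|r_a-\tfrac12|\le2\kappa$ for all $a$. In that case $|w_a|\le5\kappa$. Regularity imposes no relation between $\rho$ and $r$, so a regular context need not resemble equilibrium play.

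**Definition 3.1 (Replicator Predictor).** Let $C_0$ be a large absolute constant, fixed before $c$. A predictor $p$ is a *replicator predictor with step* $\eta(\cdot)$ if the following hold.

1. The function $\eta:[\tfrac12-2\kappa,\tfrac12+2\kappa]\to[\gamma,8\gamma]$ is $C_0\gamma\kappa$-Lipschitz, and $\eta(v)=\eta(1-v)$.
2. For every regular context there is a vector $u$ with $\langle\rho,u\rangle=0$ such that, for all $a$,
$$
|p_a-\rho_a(1+u_a)|\le\varphi^2,\qquad |u_a-\eta(v)w_a|\le C_0\kappa\gamma^2L\,\big(|w_a|+\langle\rho,|w|\rangle\big).
$$

Informally, $p\approx\rho+\eta\Psi$. The error in $u$ is required to shrink with $w$, which will be needed for last-iterate convergence.

### 3.2 The Optimal Predictor

The population log-loss is minimized by the *Bayes predictor* $p^\star=\mathbb E[\mathrm{sm}(q)\mid\text{context}]$.

**Assumption 3.2 (Richness).** There is $D\ge1$ such that $\Lambda(\|q-q_0\|_\infty\le t)\ge t^D$ for all $q_0\in[\tfrac38,\tfrac58]^A$ and $0<t\le\tfrac18$.

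For example, if $M$ has independent uniform entries, the assumption holds with $D=A^2$. Indeed, if $M$ is entrywise within $t$ of $q_0\mathbf 1^\top$, then $\|My-q_0\|_\infty\le t$ for every $y$.

**Theorem 3.3 (Emergence of Replicator Dynamics).** *Under Assumption 3.2, if $W\ge C\varphi^{-4}D\log(W/\gamma)$, then $p^\star$ is a replicator predictor with step*
$$
\eta(v)=\frac{\gamma}{v(1-v)+\gamma^2}.
$$

The proof is in Appendix C. The step size has a simple interpretation. Up to an additive constant, a log offers two estimates of the demonstrator's log-probabilities: $\log\rho$ from the actions, and $r/\gamma$ from the outcomes. Their variances are in the ratio $\gamma^2:v(1-v)$. Inverse-variance weighting gives
$$
\log p\approx\log\rho+\eta(v)\,(r-\gamma\log\rho)+\text{const}.
$$
On the training logs, the correction only reduces estimation noise. On the model's own play, it is a policy improvement step.

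The demonstrators' noise is essential to this mechanism. In an exact NE, all played actions win equally often. The likelihood of a log then depends on its outcomes only through the total number of wins, so the Bayes predictor ignores which actions won.

### 3.3 Finite-sample Guarantees

Let $f\in\mathbb R^{2A}$ be the vector of token frequencies in the context, as computed by a uniform attention layer. Write $f(q)=\mathbb E[f\mid q]$. We train a linear read-out on frozen features of $f$. The model class is thus a linear space $\mathcal V$ of maps from $f$ to $\mathbb R^A$. Given $N$ independent logs, let
$$
\widehat F\in\arg\min_{F\in\mathcal V}\sum_{i=1}^N\big\|F(f^{(i)})-e_{a^{(i)}_{W+1}}\big\|_2^2 .
$$
The trained predictor $\hat p$ is the Euclidean projection of $\widehat F(f)$ onto the simplex.

**Assumption 3.4 (Features).** The law $\Lambda$ is supported on $[\tfrac14,\tfrac34]^A$, and $\mathcal V=\mathrm{span}\{\Psi,F_1,\dots,F_d\}$ with $F_1=\rho$. For some $B\ge1$ and $\lambda>0$:

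1. $\|F_k(f)\|_2\le B$ and $\|F_k(f)-F_k(f')\|_2\le B\|f-f'\|_2^{1/2}$ for all $k,f,f'$;
2. the matrix $\Gamma_{kl}=\mathbb E\langle F_k(f(q)),F_l(f(q))\rangle$ satisfies $\Gamma\succeq\lambda I$, and $\mathbb E[1-\|\mathrm{sm}(q)\|_2^2]\ge\lambda$.

The learner is given the space $\mathcal V$, but not this basis. The smallest natural example does not depend on $\gamma$. It is spanned by the three maps
$$
(\rho_a)_a,\qquad \big(\rho_a(r_a-v)\big)_a,\qquad \big(\rho_a(\log\rho_a-\langle\rho,\log\rho\rangle)\big)_a .
$$
Here $B=O(A)$, because $|s\log s-t\log t|\le|s-t|^{1/2}$ on $[0,1]$. Also, some $\lambda>0$ works unless almost every demonstrator plays uniformly. This space contains predictors that ignore outcomes and predictors that favor losing actions.

**Theorem 3.5 (Finite-sample Pre-training Guarantee).** *Under Assumption 3.4, let $W\ge\mathrm{poly}(A,B,d,1/\lambda,1/\varphi)$ and $N\ge W^3\log(2d/\delta)$. With probability at least $1-\delta$, $\hat p$ is a replicator predictor with a constant step $\hat\eta\in[3\gamma,6\gamma]$.*

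The proof is in Appendix D. Pure copying, $p=\rho$, already has excess loss $O(1/W)$. The theorem shows that the remaining loss determines both the sign and the size of the step. The proof also tolerates uniform errors $O(1/W)$ in the features, so the three maps above may be computed by ReLU layers of polynomial size.

## 4 The Overall ICGP Capability

The results below hold for every replicator predictor, and hence for both $p^\star$ and $\hat p$. The inference environment need not be related to $\Lambda$.

### 4.1 Playing Against Arbitrary Opponents

In round $n$, an adversary who knows the whole past chooses a vector $R_n\in[0,1]^A$ of expected payoffs. The agent observes only the payoff of its own action.

**Theorem 4.1 (Regret).** *Let $W\ge\varphi^{-4}\log(4AT/\delta)$. With probability at least $1-\delta$, the windowed agent satisfies, for every interval $I\subseteq[T]$,*
$$
\max_a\sum_{n\in I}\big(R_{n,a}-\langle x_n,R_n\rangle\big)\lesssim\frac{WL}{\gamma\kappa}+\Big(\frac{\gamma L}{\kappa}+\kappa^2\Big)|I| .
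$$
*The term $\kappa^2$ can be omitted when the step is constant.*

The choice $\varphi=\gamma^2/A$ and $\kappa=(\gamma L)^{1/3}$ satisfies (1) whenever $\gamma\le c^{3/2}L^{-5/2}$. It gives average regret $\tilde O(\gamma^{2/3})$ on all intervals beyond a polynomial length. For $\hat p$, the choice $\kappa=\sqrt{c/L}$ gives $\tilde O(\gamma)$, which matches the demonstrators' own guarantee up to logarithms.

In particular, if all players of a finite general-sum game use such agents, their average play is an approximate coarse correlated equilibrium.

### 4.2 Decentralized Learning in Markov Games

Let $C_1$ be a large absolute constant, and set
$$
\varphi=\frac{(\gamma/C_1)^{2H+2}}{SA},\qquad \kappa=\sqrt{c/L}.
$$
Then $L\lesssim H\log(2/\gamma)+\log(SA)$, and (1) holds whenever $\gamma\le\sqrt c\,L^{-3/2}$.

**Theorem 4.2 (Last-iterate Convergence).** *With these parameters, suppose that both players use replicator predictors with the same step function. Let*
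$$
W\ge\varphi^{-4}\log(16H^2SAG/\delta),\qquad G_0=H\big\lceil 20\,\varphi^{-3(H-1)}WL/\gamma^2\big\rceil .
$$
*In every zero-sum Markov game, with probability at least $1-\delta$, every episode $g$ with $G_0<g\le G$ satisfies*
$$
\mathrm{Gap}(\mu^g,\nu^g)\le H\gamma\Big(4+\frac{\log A}{\kappa}\Big).
$$

The theorem covers two copies of one trained read-out. It also covers two Bayes predictors, even if they come from different pre-training distributions.

For fixed $H$, the gap is $\tilde O(\gamma)$. The required $W$, $G_0$ and $N$ are then polynomial in $S$, $A$, $1/\gamma$, $\log(G/\delta)$ and the parameters of the relevant assumption. No reachability condition or output rule is needed, and pre-training on matrix games suffices.

**Proof Sketch.** At one state, consider the KL divergence from the logit equilibrium to the current strategies. The two players' first-order payoff terms cancel, because the game is zero-sum and their steps agree. The entropy term then contracts the divergence at rate $\gamma^2$ per window.

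The difficulty is that the window is stale, and the resulting errors are also of order $\gamma^2$. Lemma E.1 shows that each action probability varies by a factor $1+O(\gamma)$ within a window. Lemma G.1 uses this to bound the errors by a small multiple of the contraction. Backward induction over the steps completes the proof in Appendix G.

### 4.3 The Necessity of Forgetting

The *full-history agent* follows Definition 2.2, except that it is prompted with all previous tokens. Both $p^\star$ and $\hat p$ remain replicator predictors on longer contexts. For $p^\star$, this follows from Theorem 3.3 applied at each length. For $\hat p$, it follows because the bounds in Appendix D hold uniformly in $f$.

**Theorem 4.3 (Exponential Slowdown).** *Let $S=H=1$ and $A=2$. Suppose that the max-player's first action always pays $1$ and her second always pays $0$. Let $W\ge\varphi^{-4}$, and let $p$ be a replicator predictor at every context length $n\ge W$. There is an absolute constant $c'>0$ such that, with probability at least $0.9$, the full-history agent has NE gap at least $1/4$ in every round*
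$$
n\le W\exp\big(c'/(\gamma\kappa)\big).
$$

The proof is in Appendix H. Each replicator step takes effect only as new play replaces the context. With a window, this takes about $W$ rounds. With the full history, it requires multiplying the elapsed time by a constant.

## 5 Conclusions

This work showed that in-context game-playing can arise from pre-training data that contain no learning. Accurate prediction of a noisy equilibrium player must combine her action frequencies with her outcomes, and this combination is a replicator step. Applied to a sliding window of the model's own play, it gives small regret against arbitrary opponents and last-iterate convergence to an approximate NE in zero-sum Markov games.

## References

Abe, K., Ariu, K., and Wang, P.-A. (2026). Thompson sampling for learning in zero-sum games. arXiv:2610.18899.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*.

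Börgers, T. and Sarin, R. (1997). Learning through reinforcement and replicator dynamics. *Journal of Economic Theory*.

Brown, T. et al. (2020). Language models are few-shot learners. *NeurIPS*.

Cai, Y., Luo, H., Wei, C.-Y., and Zheng, W. (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*.

Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

Hao, B., Jain, R., Lattimore, T., Van Roy, B., and Wen, Z. (2023). Leveraging demonstrations to improve online learning: Quality matters. arXiv:2302.03319.

Kaneko, M. and Baldwin, T. (2026). In-context learning as implicit policy gradient. arXiv:2607.23153.

Laskin, M. et al. (2023). In-context reinforcement learning with algorithm distillation. *ICLR*.

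Lee, J. et al. (2023). Supervised pretraining can learn in-context reinforcement learning. *NeurIPS*.

Liang, H. and Lai, L. (2026). Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755.

Lin, L., Bai, Y., and Mei, S. (2024). Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. *ICLR*.

McKelvey, R. and Palfrey, T. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*.

Mohri, M., Sanford, C., Schneider, J., Vodrahalli, K., and Wu, Y. (2026). Next-token prediction and regret minimization. arXiv:2603.28499.

Ortega, P. A. et al. (2021). Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819.

Park, C., Liu, X., Ozdaglar, A., and Zhang, K. (2024). Do LLM agents have regret? A case study in online learning and games. arXiv:2403.16843.

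Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics*.

Reali, F. and Griffiths, T. (2010). Words as alleles: Connecting language evolution with Bayesian learners to models of genetic drift. *Proceedings of the Royal Society B*.

Shi, C., Yang, K., Yang, J., and Shen, C. (2024). Transformers as game players: Provable in-context game-playing capabilities of pre-trained models. arXiv:2410.09701.

Sokota, S. et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.

Sui, Y., Tang, Y., and Chen, S. (2026). PolicyAttention: Softmax attention implements policy mirror descent for closed-loop control. arXiv:2609.30500.

Swamy, G., Choudhury, S., Bagnell, J. A., and Wu, Z. S. (2022). Sequence model imitation learning with unobserved contexts. *NeurIPS*.

Zhang, Y. (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

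## A An Overview of the Appendix

Appendix B discusses related works and limitations. Appendices C and D prove the two pre-training theorems. Appendix E analyzes the sliding window. Appendices F, G and H prove Theorems 4.1, 4.2 and 4.3.

We repeatedly use the consequences $\varphi\le\gamma^2$, $\gamma\le\kappa\le\sqrt c$ and $\max\{1,\log A\}\le L$ of (1).

## B Additional Discussions

### B.1 Related Works

**In-context Learning and Regret.** Besides Shi et al. (2024), the closest work is Park et al. (2024), who connect pre-training on quantal responses to follow-the-perturbed-leader. Their prompts consist of loss vectors, so the model does not treat its own actions as evidence. Mohri et al. (2026) study agents that predict the adversary's next move and then apply a quantal response. Here, the opponent is hidden and the prediction itself is the policy. Liang and Lai (2026), Kaneko and Baldwin (2026), and Sui et al. (2026) relate attention to policy improvement updates. Our results concern how such an update arises from imitating players who never improve.

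**Self-delusion.** Ortega et al. (2021) identify the problem and illustrate it in a bandit with a finite prior, which violates Assumption 3.2. Their remedy is to treat actions as interventions. This leads to Thompson sampling, which Abe et al. (2026) analyze in centralized zero-sum games. Swamy et al. (2022) instead use on-policy expert queries. Neither remedy is used here. Hao et al. (2023) exploit the information that softmax experts' actions carry about rewards; our mechanism uses the same link in the other direction.

**Techniques.** Several ingredients are classical. Posterior concentration under misspecification goes back to Berk (1966). Variance reduction through moment conditions appears in Qin and Lawless (1994). Reali and Griffiths (2010) relate iterated Bayesian imitation to genetic drift, and Börgers and Sarin (1997) relate reinforcement to replicator dynamics. The KL potential in Appendix G is standard for entropy-regularized games (Sokota et al., 2023; Cai et al., 2023).

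### B.2 Limitations and Future Works

- *Model class.* Theorem 3.3 concerns the exact population minimizer. Inference contexts can be exponentially unlikely in training, so the theorem does not transfer to every network with small loss. Theorem 3.5 treats a trained read-out on frozen features. End-to-end training remains open.
- *Rates.* The polynomial exponents are large, and the dependence on $H$ is not polynomial. Purpose-built algorithms are much faster in the settings they cover (Fiegel et al., 2026; Zhang, 2026).
- *Data and prompts.* All demonstrators share one temperature, outcomes are recorded with added noise, and prompts are separated by state. We do not know how far these conditions can be relaxed.

## C Proof for the Optimal Predictor

*Proof of Theorem 3.3.* Item 1 of Definition 3.1 follows by differentiating $\eta$. For item 2, fix a regular context. The likelihood of $q$ is $\exp(W\ell(q))$, where
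$$
\ell(q)=\sum_a\rho_a\big[\log\mathrm{sm}(q)_a+r_a\log q_a+(1-r_a)\log(1-q_a)\big].
$$

**Step 1: The maximizer.** The function $\ell$ is strictly concave on $(0,1)^A$ and tends to $-\infty$ at the boundary. Let $\hat q$ be its maximizer, and set
$$
\hat x=\mathrm{sm}(\hat q),\qquad u_a=\hat x_a/\rho_a-1,\qquad s_a=\hat q_a(1-\hat q_a).
$$
Then $\langle\rho,u\rangle=0$. The first-order condition $(\rho_a-\hat x_a)/\gamma+\rho_a(r_a-\hat q_a)/s_a=0$ reads
$$
s_au_a=\gamma(r_a-\hat q_a). \tag{2}
$$

**Step 2: Its location.** If $u_a\le0$, then $\hat q_a\ge r_a$. If $u_a\ge0$, then $\hat q_a\le r_a$ and $\hat x_a\ge\varphi/2$, and the latter gives $\hat q_a\ge\max_b\hat q_b-\gamma L$. Both cases occur, since $\langle\rho,u\rangle=0$. It follows that
$$
\tfrac12-2\kappa\le\max_b\hat q_b\le\tfrac12+2\kappa+\gamma L,
$$
and then that $|\hat q_a-\tfrac12|\le3\kappa$ for all $a$.

By (2), $|u_a|\lesssim\gamma\kappa$. Hence $\hat x_a\ge\varphi/4$, and any two coordinates of $\hat q$ differ by at most $2\gamma L$. This gives $|s_a-s_1|\lesssim\kappa\gamma L$. Using (2) again,
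$$
v-\langle\rho,\hat q\rangle=\gamma^{-1}\sum_a\rho_au_a(s_a-s_1)=O(\kappa^2\gamma L).
$$
Thus $|\hat q_a-v|\lesssim\gamma L$, and so $|s_a-v(1-v)|\lesssim\kappa\gamma L$.

**Step 3: The replicator form.** Up to a constant independent of $a$, we have $\hat q_a=\gamma\log\rho_a+\gamma\log(1+u_a)$. So (2) becomes
$$
s_au_a/\gamma+\gamma\log(1+u_a)=w_a+\text{const}.
$$
By Step 2, the left side equals $u_a(1+\theta_a)/\eta(v)$, where $\theta:=\max_a|\theta_a|\lesssim\kappa\gamma L$. Averaging under $\rho$ identifies the constant, and gives
$$
u_a-\eta(v)w_a=-\theta_au_a+\sum_b\rho_b\theta_bu_b .
$$
Since $\theta\le\tfrac14$, this implies $\langle\rho,|u|\rangle\le2\eta(v)\langle\rho,|w|\rangle$, and then $|u_a|\lesssim\gamma(|w_a|+\langle\rho,|w|\rangle)$. Substituting these bounds into the right side proves the required bound on $|u_a-\eta(v)w_a|$.

**Step 4: Posterior concentration.** Since $\nabla\ell(\hat q)=0$, the difference $\ell(\hat q)-\ell(q)$ is a Bregman divergence of $-\ell$. The log-sum-exp term contributes $\mathrm{KL}(\hat x\|\mathrm{sm}(q))$, and the other terms are convex. Therefore
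$$
\ell(\hat q)-\ell(q)\ge\mathrm{KL}(\hat x\,\|\,\mathrm{sm}(q)).
$$
Let $\Pi$ be the posterior. Expanding $\mathrm{KL}(\Pi\|\Lambda)\ge0$ gives
$$
W\,\mathbb E_\Pi[\ell(\hat q)-\ell(q)]\le-\log\int e^{W(\ell(q)-\ell(\hat q))}\,d\Lambda(q)\le C+D\log(W/\gamma).
$$
For the last inequality, restrict the integral to $\|q-\hat q\|_\infty\le\gamma/W$. On this box, $\ell$ is $O(1/\gamma)$-Lipschitz in $\|\cdot\|_\infty$, and Assumption 3.2 bounds the mass from below.

By the inequalities of Jensen and Pinsker,
$$
\|p^\star-\hat x\|_1\lesssim\sqrt{D\log(W/\gamma)/W}.
$$
The condition on $W$ makes this distance at most $\varphi^2$. Since $\hat x_a=\rho_a(1+u_a)$, the proof is complete. ∎

## D Proof for the Finite-sample Guarantee

*Proof of Theorem 3.5.* Write $x=\mathrm{sm}(q)$ and $\tau=\mathbb E[1-\|x\|_2^2]\ge\lambda$. For a random vector $X$, write $\|X\|_{L^2}^2=\mathbb E\|X\|_2^2$.

**Step 1: On the logs, $\Psi$ is noise.** Since $q-\gamma\log x$ is a constant vector, $\Psi=Z+\gamma U$, where
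$$
Z=\frac1W\sum_{j\le W}(o_j-q_{a_j})(e_{a_j}-\rho),\qquad U_a=\rho_a\Big(\log\frac{x_a}{\rho_a}+\mathrm{KL}(\rho\|x)\Big).
$$
Let $Y=x-\rho$ and $k_a=\rho_a\log(\rho_a/x_a)-\rho_a+x_a$. The numbers $k_a$ are nonnegative and sum to $\mathrm{KL}(\rho\|x)$. Also, $U_a-Y_a=\rho_a\mathrm{KL}(\rho\|x)-k_a$. Hence $\|U-Y\|_1\le2\,\mathrm{KL}(\rho\|x)$.

The method of types gives $\Pr(\mathrm{KL}(\rho\|x)>t\mid q)\le(W+1)^Ae^{-Wt}$ (Cover and Thomas, 2006, Theorem 11.2.1). Integrating this tail,
$$
\|\Psi-Z-\gamma Y\|_{L^2}\lesssim A\log W/W. \tag{3}
$$

**Step 2: Second moments.** We have $\mathbb E[Y\mid q]=0$ and $W\|Y\|_{L^2}^2=\tau$. Given $q$ and the actions, the summands of $Z$ are independent and centered. Thus $\mathbb E\langle Z,Y\rangle=0$, and
$$
W\|Z\|_{L^2}^2=\mathbb E\sum_a\rho_aq_a(1-q_a)\|e_a-\rho\|_2^2=\sigma^2\tau(1-1/W)
$$
for some $\sigma^2\in[\tfrac3{16},\tfrac14]$. Here we used $\sum_a\rho_a\|e_a-\rho\|_2^2=1-\|\rho\|_2^2$, whose mean is $\tau(1-1/W)$.

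Since $\|f-f(q)\|_{L^2}\le W^{-1/2}$, Assumption 3.4 gives $\|F_k(f)-F_k(f(q))\|_{L^2}\le BW^{-1/4}$. Both $Y$ and $Z$ are centered given $q$, so
$$
|\mathbb E\langle Y,F_k(f)\rangle|+|\mathbb E\langle Z,F_k(f)\rangle|\le2BW^{-3/4}. \tag{4}
$$

**Step 3: The normal equations.** Write a general element of $\mathcal V$ as
$$
\rho+\eta\Psi+W^{-1/2}\sum_k\beta_kF_k .
$$
Training is then a regression of $\sqrt W(e_{a_{W+1}}-\rho)$ on $\sqrt W\Psi,F_1,\dots,F_d$. Given $q$ and the context, the response has mean $\sqrt WY$. By (3), (4) and Step 2, the population normal equations agree with
$$
\begin{pmatrix}\tau(\sigma^2+\gamma^2)&0\\0&\Gamma\end{pmatrix}
\begin{pmatrix}\eta\\ \beta\end{pmatrix}=\begin{pmatrix}\tau\gamma\\0\end{pmatrix}
$$
up to entrywise errors $\mathrm{poly}(A,B)\,W^{-1/4}$.

Each entry of the empirical normal equations averages $N$ independent variables bounded by $W\,\mathrm{poly}(A,B)$. By Hoeffding's inequality and the choice of $N$, the same error bound holds for these equations with probability at least $1-\delta$.

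The displayed matrix has smallest eigenvalue at least $3\lambda/16$. Consequently,
$$
\Big|\hat\eta-\frac{\gamma}{\sigma^2+\gamma^2}\Big|+\|\hat\beta\|_1\le\mathrm{poly}(A,B,d,1/\lambda)\,W^{-1/4}.
$$
For the stated $W$, this gives $\hat\eta\in[3\gamma,6\gamma]$ and $\sup_f\|\widehat F-\rho-\hat\eta\Psi\|_2\le\varphi^2$.

On a regular context, $\rho+\hat\eta\Psi$ lies in the simplex, so projection does not increase this distance. Definition 3.1 therefore holds with $u=\hat\eta w$.

Finally, suppose that the basis maps are replaced by uniform $O(1/W)$-approximations. This changes each regressor and the response by $O(W^{-1/2})$, and the final approximation by $O(1/W)$. The bounds above absorb both changes. ∎

## E Analysis of the Sliding Window

Consider one windowed agent. Let $q_{n,a}\in[\tfrac12-\kappa,\tfrac12+\kappa]$ be the probability that $o_n=1$, given the past and $a_n=a$. For $n>W$, let $\operatorname{avg}_j$ denote the average over $j=n-W,\dots,n-1$. Define
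$$
\bar x_n=\operatorname{avg}_jx_j,\qquad
\bar q_{n,a}=\operatorname{avg}_j\frac{x_{j,a}}{\bar x_{n,a}}\,q_{j,a},\qquad
\bar v_n=\langle\bar x_n,\bar q_n\rangle=\operatorname{avg}_j\langle x_j,q_j\rangle .
$$
For $n\le W$, let $\bar x_n$ be uniform. Also set
$$
\bar w_n=w(\bar x_n,\bar q_n),\qquad m_{n,a}=|\bar w_{n,a}|+\langle\bar x_n,|\bar w_n|\rangle .
$$

Let $\mathcal E$ be the event that, for all $W<n\le T$ and all $a$, the context of round $n$ satisfies
$$
|\rho_a-\bar x_{n,a}|\le\varphi^2,\qquad|\rho_ar_a-\bar x_{n,a}\bar q_{n,a}|\le\varphi^2 .
$$
Each difference is an average of $W$ martingale differences with ranges of length one. By the Azuma–Hoeffding inequality,
$$
\Pr(\mathcal E^c)\le4AT\exp(-2W\varphi^4). \tag{5}
$$

**Lemma E.1.** *On $\mathcal E$, we have $x_{n,a}\ge\varphi$ for all $n\le T$ and all $a$. For $W<n\le T$, we have $m_{n,a}\lesssim\kappa$ and*
$$
|x_{j,a}/\bar x_{n,a}-1|\lesssim\gamma\qquad(n-W\le j<n). \tag{6}
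$$
*Moreover, there is a vector $u_n$ with $|\langle\bar x_n,u_n\rangle|\lesssim\varphi$ such that*
$$
\log x_{n,a}\ge\log\bar x_{n,a}+u_{n,a}-u_{n,a}^2-CA\varphi, \tag{7}
$$
$$
|u_{n,a}-\eta(\bar v_n)\bar w_{n,a}|\lesssim\kappa\gamma^2L\,m_{n,a}+\varphi. \tag{8}
$$

*Proof.* We prove the floor by induction. It holds for $n\le W$. If it holds before round $n$, then $\bar x_{n,a}\ge\varphi$, which gives $m_{n,a}\lesssim\kappa$. On $\mathcal E$,
$$
|\rho_a/\bar x_{n,a}-1|\le\varphi,\qquad|r_a-\bar q_{n,a}|\le4\varphi .
$$
So the context is regular, $w=\bar w_n+O(\varphi)$ entrywise, and $v=\bar v_n+O(\varphi)$.

Let $u_n$ be the vector from Definition 3.1. It satisfies (8), $|\langle\bar x_n,u_n\rangle|\lesssim\varphi$ and $|u_{n,a}|\lesssim\gamma\kappa$. By Definition 2.2,
$$
x_{n,a}=\bar x_{n,a}\big(1+u_{n,a}+O(A\varphi)\big)+\gamma\varphi .
$$
This proves (7). For small $c$, the factor in parentheses lies in $[1-\gamma,1+\gamma]$. Thus $x_{n,a}\ge(1-\gamma)\varphi+\gamma\varphi=\varphi$, which completes the induction. We also obtain
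$$
|\log(x_{n,a}/\bar x_{n,a})|\le\epsilon:=2\gamma .
$$

To prove (6), fix $a$ and omit it from the notation. We show by induction that
$$
|\log(\bar x_{n+1}/\bar x_n)|\le10\epsilon/W. \tag{9}
$$
This is trivial for $n\le W$. For $n>W$ and $0\le i<W$, the induction hypothesis gives
$$
|\log(x_{n-W+i}/x_{n-W})|\le2\epsilon+10\epsilon\,i/W .
$$
The average of $i/W$ is below $\tfrac12$, so $|\bar x_n/x_{n-W}-1|\le7\epsilon+O(\epsilon^2)$. It follows that
$$
|x_n-x_{n-W}|\le\big(8\epsilon+O(\epsilon^2)\big)\,\bar x_n .
$$
Since $\bar x_{n+1}-\bar x_n=(x_n-x_{n-W})/W$, this proves (9). Finally, (9) gives $|\log(x_j/\bar x_n)|\le11\epsilon$ throughout the window, which implies (6). ∎

## F Proof for the Regret Guarantee

*Proof of Theorem 4.1.* By (5), $\mathcal E$ has probability at least $1-\delta$. Work on this event. Fix $a$, and let $d_n=q_{n,a}-\langle x_n,q_n\rangle$ and $\eta_0=\eta(\tfrac12)$.

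By (6), $\bar w_{n,a}=\operatorname{avg}_jd_j+O(\gamma L)$. By the Lipschitz property, $\eta(\bar v_n)=\eta_0+O(\gamma\kappa^2)$. Combining (7), (8) and the concavity of the logarithm, for $n>W$,
$$
\log x_{n,a}-\operatorname{avg}_j\log x_{j,a}\ge\eta_0\operatorname{avg}_jd_j-C(\gamma^2L+\gamma\kappa^3). \tag{10}
$$
The term $\gamma\kappa^3$ is absent if the step is constant.

Suppose that a sequence $z_n$ takes values in an interval of length $b$. For any interval $I\subseteq(W,T]$, telescoping gives
$$
\Big|\sum_{n\in I}\big(z_n-\operatorname{avg}_jz_j\big)\Big|\le\frac1W\sum_{k=1}^W\Big|\sum_{n\in I}(z_n-z_{n-k})\Big|\le Wb .
$$
Apply this to $\log x_{n,a}\in[-L,0]$ and to $d_n\in[-2\kappa,2\kappa]$. Summing (10) over $I$ and using $\eta_0\ge\gamma$,
$$
\sum_{n\in I}d_n\lesssim WL/\gamma+(\gamma L+\kappa^3)|I| .
$$
Now divide by $2\kappa$, since $d_n=2\kappa(R_{n,a}-\langle x_n,R_n\rangle)$. The first $W$ rounds add at most $W$ to the regret. ∎

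## G Proofs for the Decentralized Overall Performance

### G.1 Convergence at One State

Consider two windowed agents with the same step function and strategies $x_n,y_n$. Suppose that their vectors of winning probabilities are $Q_ny_n$ and $\mathbf 1-Q_n^\top x_n$. Let $Q$ be a fixed matrix with logit equilibrium $(x^*,y^*)$. All entries of $Q$ and $Q_n$ lie in $[\tfrac12-\kappa,\tfrac12+\kappa]$. Define
$$
\Phi(x,y)=\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y),\qquad\Phi_n=\Phi(x_n,y_n).
$$

**Lemma G.1.** *Suppose that $\mathcal E$ holds for both agents. Let $n_0\ge1$ and $n_0+10WL/\gamma^2\le n_1\le T$. If $Q_j$ is entrywise within $\Delta$ of $Q$ for all $n_0\le j<n_1$, then*
$$
\Phi_{n_1}\lesssim(\Delta^2+A\varphi)/\gamma^2 .
$$

*Proof.* Fix $n\in[n_0+W,n_1]$ and omit this subscript from the window quantities. Let $K=\max_{n-W\le j<n}\Phi_j$, and set
$$
l=\log(x^*/\bar x),\qquad J_+=\sum_a|x^*_a-\bar x_a|\,|l_a|=\mathrm{KL}(x^*\|\bar x)+\mathrm{KL}(\bar x\|x^*).
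$$
Define $J_-$ in the same way for the min-player, and let $J=J_++J_-$.

By Pinsker's inequality, $\|x^*-\bar x\|_1\le\sqrt{J_+}$, and $\|y_j-y^*\|_1\le\sqrt{2K}$ throughout the window. Since $x^*_a\ge e^{-2\kappa/\gamma}/A$ and $\bar x_a\ge\varphi$,
$$
\gamma|l_a|\le3\kappa,\qquad\gamma J_+\le6\kappa. \tag{11}
$$

**Step 1: The effect of the stale window.** The weights $x_{j,a}/\bar x_a$ average to one. Hence
$$
\bar q_a=(Q\bar y)_a+\operatorname{avg}_j\Big(\frac{x_{j,a}}{\bar x_a}-1\Big)\big(Q(y_j-y^*)\big)_a+O(\Delta).
$$
If the entries of $z$ sum to zero, then $\|Qz\|_\infty\le\kappa\|z\|_1$. Together with (6), this gives
$$
\|\bar q-Q\bar y\|_\infty\lesssim\gamma\kappa\sqrt K+\Delta,\qquad
\|\bar q-Qy^*\|_\infty\lesssim\omega:=\kappa\sqrt K+\Delta. \tag{12}
$$

**Step 2: The size of the update.** Since $Qy^*-\gamma\log x^*$ is a constant vector, $\bar w$ equals $\bar q-Qy^*+\gamma l$ centered under $\bar x$.

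Using $\log t\le t-1$ on the coordinates where $l_a>0$,
$$
\langle\bar x,|l|\rangle\le\|x^*-\bar x\|_1+\mathrm{KL}(\bar x\|x^*)\le\sqrt{J_+}+J_+ .
$$
With (11) and (12), we obtain
$$
m_a\lesssim\omega+\gamma|l_a|+\sqrt{\kappa\gamma J_+}.
$$
Next, $|x^*_a-\bar x_a|\ge x^*_a|l_a|/(1+|l_a|)$. So (11) gives $\gamma^2\langle x^*,l^2\rangle\lesssim\kappa\gamma J_+$. As $\gamma\le\kappa$, we conclude that
$$
\langle x^*,m^2\rangle\lesssim\omega^2+\kappa^2J_+,\qquad
\langle|x^*-\bar x|,m\rangle\lesssim\omega\sqrt{J_+}+\kappa J_+ . \tag{13}
$$

**Step 3: One player's progress.** Let $\eta=\eta(\bar v)$. By (8), $|u_a|\lesssim\gamma m_a+\varphi$. Average (7) under $x^*$, and use (8) and $|\langle\bar x,u\rangle|\lesssim\varphi$. This gives
$$
\begin{aligned}
\mathrm{KL}(x^*\|x_n)\le{}&\mathrm{KL}(x^*\|\bar x)-\eta\langle x^*-\bar x,\bar w\rangle\\
&+C\kappa\gamma^2L\,\langle|x^*-\bar x|,m\rangle+C\gamma^2\langle x^*,m^2\rangle+CA\varphi .
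\end{aligned}
$$
By the expression for $\bar w$ in Step 2 and by (12),
$$
\langle x^*-\bar x,\bar w\rangle\ge\gamma J_+-(\bar x-x^*)^\top Q(\bar y-y^*)-C\sqrt{J_+}\,\big(\gamma\kappa\sqrt K+\Delta\big).
$$
Substitute this bound and (13), and use $\gamma\le\eta\le8\gamma$ and $\kappa\gamma L\le1$:
$$
\begin{aligned}
\mathrm{KL}(x^*\|x_n)\le{}&\mathrm{KL}(x^*\|\bar x)-\gamma^2J_++\eta\,(\bar x-x^*)^\top Q(\bar y-y^*)\\
&+C(\kappa+\kappa^2L)\gamma^2(J_++K)+C\gamma\Delta\sqrt{J_+}+C(\Delta^2+A\varphi).
\end{aligned}
$$

**Step 4: Contraction.** The min-player's average winning probability is exactly $1-\bar v$, so her step is also $\eta$. She satisfies the same inequality with the sign of the bilinear term reversed.

Add the two inequalities, so that the bilinear terms cancel. Take $c$ small, and use $C\gamma\Delta\sqrt J\le\gamma^2J/4+C^2\Delta^2$. We get
$$
\Phi_n\le\Phi(\bar x,\bar y)-\tfrac12\gamma^2J+\tfrac14\gamma^2K+C(\Delta^2+A\varphi).
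$$
Now $J\ge\Phi(\bar x,\bar y)$, and $\Phi(\bar x,\bar y)\le K$ by convexity. Therefore
$$
\Phi_n\le(1-\gamma^2/4)\max_{n-W\le j<n}\Phi_j+C(\Delta^2+A\varphi).
$$
The floor in Lemma E.1 gives $\Phi_j\le2L$ for all $j$. By induction on $k$, every $n\in[n_0+kW,n_1]$ satisfies
$$
\Phi_n\le2L(1-\gamma^2/4)^k+4C(\Delta^2+A\varphi)/\gamma^2 .
$$
At $n=n_1$, we may take $k\ge8L/\gamma^2$. The first term is then at most $2Le^{-2L}\le\varphi$. ∎

### G.2 Proof of Theorem 4.2

**Step 1: The target policies.** For a matrix $Q$ of returns, let $\widetilde Q=\tfrac12+\kappa(2Q-1)$ entrywise. Define $(\mu^*,\nu^*)$ backward from $V^*_{H+1}=0$ as follows.

- The matrix $Q^*_h(s)$ is the immediate reward plus the expected value of $V^*_{h+1}$.
- The pair $(\mu^*_h(s),\nu^*_h(s))$ is a logit equilibrium of $\widetilde Q^*_h(s)$.
- The value is $V^*_h(s)=\mu^*_h(s)^\top Q^*_h(s)\,\nu^*_h(s)$.

A deviation at one step gains at most $\gamma\log A/(2\kappa)$. Summing over steps and players,
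$$
\mathrm{Gap}(\mu^*,\nu^*)\le H\gamma\log A/\kappa. \tag{14}
$$

**Step 2: The good event.** Let $Q^g_h(s)$ and $V^g_h(s)$ be the action values and values of $(\mu^g,\nu^g)$. Policies are fixed within an episode. The successive visits to $(h,s)$ therefore form a process as in Appendix G.1, with $Q_n=\widetilde Q^g_h(s)$ if visit $n$ occurs in episode $g$.

Visit times are stopping times, so (5) applies with $T=G$; the martingale differences are set to zero for visits that do not occur. With probability at least $1-\delta/2$, the event $\mathcal E$ holds for both players at all $(h,s)$. All action probabilities are then at least $\varphi$.

Call $(1,s^1)$ *relevant*. Call $(h+1,s')$ relevant if $P_h(s'\mid s,a,b)\ge\varphi$ for some relevant $(h,s)$ and some $a,b$. From a relevant pair, any action pair leads to an irrelevant one with probability at most $S\varphi$. While the floor holds, each episode visits each relevant pair with conditional probability at least $\varphi^{3(H-1)}$.

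Split the first $G_0$ episodes into $H$ equal phases. For a relevant pair, count the episodes in a phase that either visit it or violate the floor. This count dominates a binomial variable with mean at least $20WL/\gamma^2$. By the Chernoff bound, it is below $10WL/\gamma^2$ with probability at most $e^{-W}$.

Since $H^2Se^{-W}\le\delta/2$, the following holds with probability at least $1-\delta$: all events $\mathcal E$ occur, and each relevant pair is visited at least $10WL/\gamma^2$ times in each phase. We work on this event.

**Step 3: Backward induction.** Let $\alpha=\sqrt{SA\varphi}=(\gamma/C_1)^{H+1}$. Both $\sqrt{A\varphi}$ and $S\varphi$ are at most $\alpha$. Taking maxima over relevant pairs $(h,s)$ and episodes $g\le G$, define:

- $\Delta_h$, the largest entry of $|Q^g_h(s)-Q^*_h(s)|$ after the first $H-h$ phases;
- $\epsilon_h$, the largest value of $\|\mu^g_h(s)-\mu^*_h(s)\|_1+\|\nu^g_h(s)-\nu^*_h(s)\|_1$ after the first $H-h+1$ phases.

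Clearly $\Delta_H=0$. Apply Lemma G.1 with $n_0$ the first visit after the first $H-h$ phases. Pinsker's inequality then gives
$$
\epsilon_h\le C(\Delta_h+\alpha)/\gamma .
$$
After $H-h+1$ phases, $|V^g_h(s)-V^*_h(s)|\le\Delta_h+\epsilon_h$ at relevant pairs. Elsewhere this difference is at most $1$. Hence
$$
\Delta_{h-1}\le\Delta_h+\epsilon_h+\alpha .
$$
Choose $C_1\ge C+2$. Then $\Delta_{h-1}+\alpha\le(C_1/\gamma)(\Delta_h+\alpha)$, and so
$$
\epsilon_h\le(C_1/\gamma)^H\alpha\le\gamma\qquad\text{for all }h.
$$

**Step 4: Best responses.** Fix $g$ with $G_0<g\le G$ and any policy $\mu'$. Couple the trajectories of $(\mu',\nu^g)$ and $(\mu',\nu^*)$ step by step. The probability that they separate, or reach an irrelevant pair, is at most $H(\gamma+S\varphi)\le2H\gamma$. Thus
$$
|V^{\mu',\nu^g}-V^{\mu',\nu^*}|\le2H\gamma .
$$
The same bound holds for deviations of the min-player. Combining these bounds with (14) proves the theorem. ∎

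## H Proof for the Exponential Slowdown

*Proof of Theorem 4.3.* Let $z_n$ be the frequency of the first action in rounds $1,\dots,n$. For $n\ge W$,
$$
z_n-\tfrac12=\xi_n+\sum_{k=W}^{n-1}\frac{x_{k+1,1}-z_k}{k+1},\qquad
\xi_n=z_W-\tfrac12+\sum_{k=W+1}^{n}\frac{\mathbf 1\{a_k=1\}-x_{k,1}}{k}.
$$
The process $\xi_n$ is a centered martingale with variance at most $1/(2W)$. By Doob's inequality, $\sup_n|\xi_n|\le\tfrac1{16}$ except with probability $128/W$.

The successive outcomes of each action are i.i.d., with mean $\tfrac12+\kappa$ or $\tfrac12-\kappa$. By Hoeffding's inequality, all their running averages over at least $3W/8$ plays are within $\kappa$ of their means, except with probability $O(\kappa^{-2}e^{-3W\kappa^2/4})$. Since $W\ge\varphi^{-4}\ge\kappa^{-8}$, the two failure probabilities sum to at most $0.1$ for small $c$.

Outside these failures, $|z_k-\tfrac12|\le\tfrac18$ implies that the context of length $k\ge W$ is regular. Definition 3.1 then gives $|x_{k+1,1}-z_k|\le C\gamma\kappa$. By induction,
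$$
|z_n-\tfrac12|\le\tfrac1{16}+C\gamma\kappa\log(n/W)\le\tfrac18
$$
for all $W\le n\le W\exp(1/(16C\gamma\kappa))$.

In every round up to this time, $x_{n,1}\le\tfrac58+C\gamma\kappa\le\tfrac34$. The NE gap in round $n$ equals $1-x_{n,1}$, which is therefore at least $\tfrac14$. ∎
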